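# A weighted Jensen inequality for concentration of empirical risk estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Prashanth and Bhat proved an exponential tail bound for the empirical estimate of any risk measure that is Hölder continuous in the Wasserstein distance, assuming $\mathbb E\exp(\gamma|X|^\beta)<\infty$ for some $\beta>1$. Their proof rests on a theorem of Fournier and Guillin. This paper gives a direct proof from a moment generating function bound for a Bernoulli variable and one application of Jensen's inequality. The proof uses no partition, truncation, martingale or estimate of the expected Wasserstein distance. It covers every sample size and every deviation, and its constants are explicit. The same method sharpens the companion bounds of Prashanth and Bhat for sub-Gaussian and sub-exponential distributions.

## 1 Introduction

A risk measure such as conditional value-at-risk is usually estimated by evaluating it at the empirical distribution of a sample. The estimate is not a sample average, so the classical tail inequalities do not apply to it directly. Prashanth and Bhat (2022), cited below as [PB], observed that for many risk measures the estimation error is controlled by the Wasserstein distance between the empirical and true distributions. Their main result, Theorem 25 of [PB], combines this observation with the concentration inequality of Fournier and Guillin (2015). That inequality carries all the probabilistic difficulty, and our aim is to replace it by an elementary argument.

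On the line, the Wasserstein distance is the integral over $t$ of the binomial deviation $|F_n(t)-F(t)|$. Jensen's inequality lets us integrate exponential moment bounds for these deviations, using a different Chernoff parameter $\theta(t)$ at each point, as long as $1/\theta$ is integrable. A tail of size $e^{-\gamma|t|^\beta}$ allows $\theta(t)$ to grow like $|t|^\beta$. The reciprocal is then integrable exactly when $\beta>1$, which is the hypothesis of the theorem.

Our results are as follows.

1. We prove the main theorem of [PB] in full, with explicit constants. The whole proof consists of Sections 6.1.1–6.1.3 and the elementary inequalities (1) and (8).
2. The explicit sub-Gaussian bound, which has a separate martingale proof in [PB], follows from the same inequality. We obtain a better constant and remove the restrictions on the deviation.
3. Adding one truncation handles sub-exponential and heavy-tailed distributions. Only the heavy-tailed extension uses an outside concentration result, the Fuk–Nagaev inequality for real sums.

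Two secondary statements of [PB] are proved in amended form, for reasons given in Remarks 10 and 13.

| Setting | Theorem in [PB] | Theorem here | Comparison |
|---|---|---|---|
| Exponential moment (main result) | 25 | 7 | Same bound, explicit constants |
| Sub-Gaussian | 27 | 8 | No shift, all deviations, $8\pi^2$ for $256$ |
| Bounded, type (T2) | 34, 35 | 9(a) | Same improvements |
| Exponential moment, type (T2) | 38 | 9(b) | Amended |
| Sub-exponential | 41, 45 | 11 | Shift constant $9$ for $384$ |
| Heavy-tailed | 47 | 12 | Amended |

*Related work.* Fournier and Guillin (2015) use dyadic partitions and a Poisson sample size, then remove the randomization, and finally pass to unbounded support. Their bounds were extended by Larsson, Park and Wiesel (2023) using self-normalized empirical processes, and by Dedecker, Fischer and Michel (2026) using nested partitions and Rosenthal's inequality. Bolley, Guillin and Villani (2007) and Boissard (2011) work with transport-entropy inequalities.

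The simplest earlier route that we know is the martingale method. One writes the centered Wasserstein distance as a sum of martingale differences, dominates each difference using an independent copy of a sample point, and applies a martingale tail inequality. One then bounds the expected distance separately, as in Bobkov and Ledoux (2019), and absorbs it into the deviation. Dedecker and Fan (2014, Propositions 2.1 and 3.3 and Section 4) give the martingale part for $\beta>1$, using an inequality of Liu and Watbled (2009). Kontorovich (2014) and Lei (2020) give sub-Gaussian and Bernstein versions. The proof below omits all of these steps: it never conditions on part of the sample or centers the distance, and it estimates only Bernoulli variables. The earlier methods apply in more general spaces. Ours is confined to the line, which is the setting of [PB].

The two tools we use are old. Bounding the moment generating function of an average of dependent sums by Jensen's inequality is a device of Hoeffding (1963, Section 5), and the Bernoulli estimate is the one behind the inequality of Bennett (1962). Fournier and Guillin also share out a deviation by means of weights, in their case over dyadic scales with a union bound. Our contribution is to combine the two tools through the weight $\theta(t)=\lambda\gamma(r^\beta+|t|^\beta)$, which yields both deviation regimes at once. We are not aware of an earlier proof along these lines.

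Section 2 states the Wasserstein bounds, and Section 3 defines the risk measures and estimators. Sections 4 and 5 state the bounds for risk estimates. Section 6 contains the proofs, and Section 7 concludes.

## 2 Wasserstein distance

For cumulative distribution functions (CDFs) $F$ and $G$, the Wasserstein distance $W_1(F,G)$ is the infimum of $\mathbb E|X-X'|$ over all couplings of $X\sim F$ and $X'\sim G$. Let $U$ be uniform on $(0,1)$. Since $F^{-1}(U)\le t$ if and only if $U\le F(t)$, the coupling $(F^{-1}(U),G^{-1}(U))$ gives

$$
W_1(F,G)\le \int_{\mathbb R}\mathbb E\,\big|\mathbb 1\{U\le F(t)\}-\mathbb 1\{U\le G(t)\}\big|\,dt=\int_{\mathbb R}|F(t)-G(t)|\,dt. \tag{1}
$$

It is classical that equality holds, but we do not need this.

Throughout, $n\ge1$, and $X_1,\dots,X_n$ are independent copies of an integrable random variable $X$ with CDF $F$. We write

$$
F_n(t)=\frac1n\sum_{i=1}^n\mathbb 1\{X_i\le t\},\qquad D(t)=|F_n(t)-F(t)|,\qquad W=\int_{\mathbb R}D(t)\,dt,
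$$

$$
v(t)=F(t)(1-F(t)),\qquad h(\theta)=\sum_{k\ge2}\frac{\theta^k}{k!}.
$$

The next two lemmas are our tools. All results of this section are proved in Section 6.1.

**Lemma 1.** *Let $Z$ be a jointly measurable process with integrable paths on an interval $I$. Let $\theta:I\to(0,\infty)$ be measurable with $0<m=\int_I dt/\theta(t)<\infty$. If $\mathbb E e^{n\theta(t)Z(t)}\le A$ for all $t\in I$, then for every $u\ge0$,*

$$
\mathbb P\Big(\int_I Z(t)\,dt>u\Big)\le Ae^{-nu/m}.
$$

**Lemma 2.** *For all $t\in\mathbb R$ and $\theta>0$, we have $\mathbb E e^{n\theta D(t)}\le 2\big(1+v(t)h(\theta)\big)^n$.*

### 2.1 Distributions with an exponential moment

**(C1)** There are $\beta>1$, $\gamma>0$ and $T<\infty$ such that $\mathbb E\exp(\gamma|X|^\beta)\le T$.

Here $T\ge1$ necessarily. Since $v(t)\le\mathbb P(|X|\ge|t|)$, Markov's inequality shows that (C1) implies

$$
v(t)\le Te^{-\gamma|t|^\beta}\qquad\text{for all }t\in\mathbb R. \tag{2}
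$$

**Lemma 3.** *Suppose (2) holds with $\beta>1$, $\gamma>0$ and $T\ge1$. Then for every $u>0$,*

$$
\mathbb P(W>u)\le 2e^{-c_2nu^2}\mathbb 1\{u\le1\}+2e^{-c_3nu^\beta}\mathbb 1\{u>1\}, \tag{3}
$$

*where $c_2,c_3>0$ depend only on $\beta,\gamma,T$ and are given in Section 6.1.3.*

As in [PB], we call $X$ *sub-Gaussian with parameter $\sigma$* if $\mathbb P(X\ge t)$ and $\mathbb P(X\le -t)$ are both at most $e^{-t^2/(2\sigma^2)}$ for all $t>0$. Such a variable satisfies the hypothesis of the next lemma.

**Lemma 4.** *Suppose $v(t)\le e^{-t^2/(2\sigma^2)}$ for all $t$. Then for every $u>0$,*

$$
\mathbb P(W>u)\le 2\exp\Big(-\frac{nu^2}{8\pi^2e\sigma^2}\Big). \tag{4}
$$

*In particular, for every $u>512\sigma/\sqrt n$,*

$$
\mathbb P(W>u)\le \exp\Big(-\frac{n}{256e\sigma^2}\Big(u-\frac{512\sigma}{\sqrt n}\Big)^2\Big). \tag{5}
$$

### 2.2 Sub-exponential distributions

**(C2)** There is $c>0$ such that $\mathbb P(X>t)$ and $\mathbb P(X\le-t)$ are both at most $e^{-ct}$ for all $t\ge0$.

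**Lemma 5.** *Under (C2), whenever $x=cu-9/\sqrt n$ is positive,*

$$
\mathbb P(W>u)\le\exp\Big(-\frac{nx^2}{32+4x}\Big). \tag{6}
$$

### 2.3 Heavy-tailed distributions

**(C3)** There are $\beta>2$ and $0<T<\infty$ such that $\mathbb E|X|^\beta\le T$.

The following bound is known; see Larsson, Park and Wiesel (2023, Example 3.3).

**Lemma 6.** *Under (C3), there are $c_4,c_5>0$, depending only on $\beta$ and $T$, such that for every $u>0$,*

$$
\mathbb P(W>u)\le c_4\Big(e^{-c_5nu^2}\mathbb 1\{u\le1\}+n(nu)^{-\beta}\Big). \tag{7}
$$

## 3 Risk measures and estimators

A risk measure is a real-valued map $\rho$ on CDFs. Only its values on distributions with finite mean matter here. The estimators of $\rho(F)$ studied in [PB] are

$$
\rho_n=\rho(F_n),\qquad \rho_{n,\tau}=\rho(F_n|_\tau),
$$

where $G|_\tau(t)=G(t)\mathbb 1\{-\tau\le t<\tau\}+\mathbb 1\{t\ge\tau\}$ for $\tau>0$.

### 3.1 Type (T1) risk measures

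A risk measure is of *type (T1)*, with parameters $L>0$ and $\kappa\in(0,1]$, if $|\rho(F)-\rho(G)|\le L\,W_1(F,G)^\kappa$ for all $F,G$. The examples in [PB] include the mean, conditional value-at-risk and spectral risk measures with bounded spectrum. By (1),

$$
\mathbb P(|\rho_n-\rho(F)|>\epsilon)\le\mathbb P(W>u_1),\qquad u_1=(\epsilon/L)^{1/\kappa}. \tag{8}
$$

### 3.2 Type (T2) risk measures

A risk measure is of *type (T2)* if, for all $F,G$ and $\tau>0$,

$$
|\rho(F)-\rho(G|_\tau)|\le L_1\tau^\zeta W_1(F,G)^{\alpha_1}+L_2\int_{K_1\tau}^\infty(1-F(t))^{\alpha_2}dt+L_3\int_{-\infty}^{-K_2\tau}F(t)^{\alpha_3}dt.
$$

All parameters are positive, and $\alpha_1,K_1,K_2\le1$. This class was introduced in [PB] to cover cumulative prospect theory. If $\delta$ bounds the sum of the last two terms and $\epsilon>\delta$, then (1) gives

$$
\mathbb P(|\rho_{n,\tau}-\rho(F)|>\epsilon)\le\mathbb P(W>u_2),\qquad u_2=\Big(\frac{\epsilon-\delta}{L_1\tau^\zeta}\Big)^{1/\alpha_1}. \tag{9}
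$$

## 4 Concentration bounds for distributions satisfying (C1)

The theorems of this section and the next are proved in Section 6.2.

### 4.1 Bounds for risk measures of type (T1)

The first result is the main theorem of [PB], with their constant $c_1$ equal to $2$.

**Theorem 7.** *Let $X$ satisfy (C1), and let $\rho$ be of type (T1). For all $n\ge1$ and $\epsilon>0$,*

$$
\mathbb P(|\rho_n-\rho(F)|>\epsilon)\le 2\exp\Big(-c_2n\Big(\frac\epsilon L\Big)^{2/\kappa}\Big)\mathbb 1\{\epsilon\le L\}+2\exp\Big(-c_3n\Big(\frac\epsilon L\Big)^{\beta/\kappa}\Big)\mathbb 1\{\epsilon>L\},
$$

*where $c_2,c_3$ are the constants of Lemma 3.*

**Theorem 8.** *Let $X$ be sub-Gaussian with parameter $\sigma$, and let $\rho$ be of type (T1). For all $n\ge1$ and $\epsilon>0$,*

$$
\mathbb P(|\rho_n-\rho(F)|>\epsilon)\le2\exp\Big(-\frac{n(\epsilon/L)^{2/\kappa}}{8\pi^2e\sigma^2}\Big).
$$

Using the weaker bound (5) in place of (4) gives Theorem 27 of [PB], without its upper limit on $\epsilon$.

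### 4.2 Bounds for risk measures of type (T2)

**Theorem 9.** *Let $\rho$ be of type (T2).*

*(a) Suppose $X\in[-B_2,B_1]$ almost surely, where $B_1,B_2\ge0$ and $B_1+B_2>0$. Take $\tau=\max\{B_1/K_1,B_2/K_2\}$, $\delta=0$ and $\sigma=(B_1+B_2)/2$. Then $\mathbb P(|\rho_n-\rho(F)|>\epsilon)$ obeys the bounds (4) and (5) with $u=u_2$.*

*(b) Suppose (C1) holds. Fix $\tau>0$ and take*

$$
\delta=\sum_{j=1}^2\frac{L_{j+1}T^{\alpha_{j+1}}\exp\big(-\alpha_{j+1}\gamma(K_j\tau)^\beta\big)}{\alpha_{j+1}\gamma\beta(K_j\tau)^{\beta-1}}.
$$

*For $\epsilon>\delta$, the probability $\mathbb P(|\rho_{n,\tau}-\rho(F)|>\epsilon)$ obeys the bound (3) with $u=u_2$.*

**Remark 10.** Theorem 38 of [PB] omits the factors $T^{\alpha_2}$ and $T^{\alpha_3}$, which arise in its proof. It also keeps the exponent $2$ for $u_2>1$ when $\beta<2$, although the Wasserstein bound it invokes gives only the exponent $\beta$ there. Part (b) amends these two points, and we do not claim the printed form.

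## 5 Concentration bounds for distributions satisfying (C2) or (C3)

**Theorem 11.** *Let $X$ satisfy (C2). If $\rho$ is of type (T1), then $\mathbb P(|\rho_n-\rho(F)|>\epsilon)$ obeys the bound of Lemma 5 with $u=u_1$. If $\rho$ is of type (T2), $\tau>0$ and*

$$
\epsilon>\delta=\frac{L_2}{c\alpha_2}e^{-c\alpha_2K_1\tau}+\frac{L_3}{c\alpha_3}e^{-c\alpha_3K_2\tau},
$$

*then $\mathbb P(|\rho_{n,\tau}-\rho(F)|>\epsilon)$ obeys that bound with $u=u_2$.*

Theorems 41 and 45 of [PB] are these statements with $384$ in place of $9$. They follow because $x^2/(32+4x)$ is increasing for $x>0$.

**Theorem 12.** *Let $X$ satisfy (C3), and let $\rho$ be of type (T1). Then $\mathbb P(|\rho_n-\rho(F)|>\epsilon)$ obeys the bound (7) with $u=u_1$.*

**Remark 13.** For $\epsilon>L$, this implies Theorem 47 of [PB], which has the smaller exponent $\beta-\eta$ in place of $\beta$. For $\epsilon\le L$, the printed statement omits the polynomial term and is false. To see this, let $\rho$ be the mean, so that $L=\kappa=1$. Let $X$ be symmetric with $\mathbb P(|X|>t)=t^{-\beta-1}$ for $t\ge1$. Then (C3) holds, but

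$$
\mathbb P(\rho_n-\rho(F)>1)\ge\mathbb P(X_1>n)\,\mathbb P(X_2+\dots+X_n\ge0)\ge\tfrac14n^{-\beta-1},
$$

which does not decay exponentially. The bound of Fournier and Guillin (2015) does retain the polynomial term.

## 6 Proofs

### 6.1 Proofs of the claims in Section 2

#### 6.1.1 Proof of Lemma 1

The measure $\nu(dt)=dt/(m\theta(t))$ is a probability measure on $I$, and $\frac1m\int_IZ\,dt=\int_I\theta Z\,d\nu$. By Jensen's inequality and Tonelli's theorem,

$$
\mathbb E\exp\Big(\frac nm\int_IZ\,dt\Big)\le\int_I\mathbb Ee^{n\theta(t)Z(t)}\,\nu(dt)\le A.
$$

Now apply Markov's inequality. ∎

#### 6.1.2 Proof of Lemma 2

The variable $\xi=\mathbb 1\{X\le t\}-F(t)$ has mean zero and $|\xi|\le1$. Hence $\mathbb E|\xi|^k\le\mathbb E\xi^2=v(t)$ for $k\ge2$, and expanding the exponential gives $\mathbb Ee^{\pm\theta\xi}\le1+v(t)h(\theta)$. The claim follows from $e^{|z|}\le e^z+e^{-z}$ and independence. ∎

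#### 6.1.3 Proof of Lemma 3

Let $b=\int_{\mathbb R}dt/(1+|t|^\beta)$, which is finite because $\beta>1$. For $r>0$ and $0<\lambda\le1$, set

$$
\theta(t)=\lambda\gamma(r^\beta+|t|^\beta),\qquad\text{so that}\qquad\int_{\mathbb R}\frac{dt}{\theta(t)}=\frac{b}{\lambda\gamma r^{\beta-1}}.
$$

The series for $h$ shows that $h(\lambda z)\le\lambda^2e^z$ for $z\ge0$. By (2), therefore, $v(t)h(\theta(t))\le\lambda^2Te^{\gamma r^\beta}$ for every $t$. Lemmas 1 and 2, with $Z=D$, give

$$
\boxed{\ \mathbb P(W>u)\le2\Big[\big(1+\lambda^2Te^{\gamma r^\beta}\big)\,e^{-\lambda\gamma r^{\beta-1}u/b}\Big]^n.\ } \tag{10}
$$

It remains to choose $r$ and $\lambda$. Let $R$ be the least number satisfying

$$
R\ge1,\qquad R\ge 2bTe^\gamma/\gamma,\qquad \gamma\big(R/(2b)\big)^\beta\ge2\log(2T).
$$

If $u\le R$, take $r=1$ and $\lambda=u/R$. The square bracket in (10) is at most

$$
\exp\Big(\frac{u^2}{R}\Big(\frac{Te^\gamma}{R}-\frac\gamma b\Big)\Big)\le\exp\Big(-\frac{\gamma u^2}{2bR}\Big).
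$$

If $u>R$, take $r=u/(2b)$ and $\lambda=1$. With $a=\gamma r^\beta\ge2\log(2T)$, the square bracket equals

$$
(1+Te^a)e^{-2a}\le2Te^{-a}\le e^{-a/2}=\exp\Big(-\frac{\gamma u^\beta}{2(2b)^\beta}\Big).
$$

For $1<u\le R$ we have $u^2\ge1\ge(u/R)^\beta$. Thus (3) holds with

$$
c_2=\frac{\gamma}{2bR},\qquad c_3=\min\Big\{\frac{c_2}{R^\beta},\frac{\gamma}{2(2b)^\beta}\Big\}.\qquad∎
$$

In view of (8), this also proves Theorem 7. The rest of Section 6.1 is needed only for the companion results.

#### 6.1.4 Proof of Lemma 4

Use (10) with $T=1$, $\beta=2$, $\gamma=1/(2\sigma^2)$ and $b=\pi$. In terms of $s=\sqrt\gamma\,r$ and $x=\sqrt\gamma\,u/\pi$, the square bracket is $(1+\lambda^2e^{s^2})e^{-\lambda sx}$.

If $x\le2e$, the choice $s=1$, $\lambda=x/(2e)$ makes it at most $e^{-x^2/(4e)}$. If $x>2e$, the choice $s=x/2$, $\lambda=1$ makes it at most $2e^{-x^2/4}\le e^{-x^2/8}\le e^{-x^2/(4e)}$. Since $x^2=u^2/(2\pi^2\sigma^2)$, this proves (4).

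For $u>a=512\sigma/\sqrt n$, we have $u^2\ge(u-a)^2+a^2$. As $8\pi^2<256$, the right side of (4) is at most $2e^{-1024/e}<1$ times the right side of (5). ∎

#### 6.1.5 Proof of Lemma 5

For $\beta=1$ the reciprocal of our weight is not integrable, so we apply Lemma 1 on a bounded interval. We use the standard choice of parameter in Bernstein's inequality. For $w,d,y>0$,

$$
\theta=\Big(d+\sqrt{\tfrac{w}{2y}}\Big)^{-1}\quad\text{satisfies}\quad\frac{w\theta^2}{2(1-d\theta)}-\theta\big(\sqrt{2wy}+dy\big)=-y. \tag{11}
$$

Indeed, with $p=\sqrt{w/(2y)}$ we have $1-d\theta=p\theta$, and the left side is $\theta y(p-2p-d)=-y$.

For $M>0$, put $Y=(|X|-M)^+$ and $\bar Y=\frac1n\sum_{i}(|X_i|-M)^+$.

**Lemma 14.** *Let $w$ be a bounded, positive, measurable function with $w\ge v$, and let $M,y>0$. With probability at least $1-2e^{-ny}$,*

$$
W\le\sqrt{2y}\int_{-M}^M\sqrt{w(t)}\,dt+\frac{2My}{3}+\bar Y+\mathbb EY.
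$$

*Proof.* Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have $h(\theta)\le\theta^2/(2(1-\theta/3))$ for $0<\theta<3$. Take $\theta(t)$ from (11) with $w=w(t)$ and $d=1/3$, and let

$$
Z(t)=D(t)-\sqrt{2w(t)y}-y/3.
$$

Lemma 2 and (11) give $\mathbb Ee^{n\theta(t)Z(t)}\le2e^{-ny}$. By Lemma 1, $\int_{-M}^MZ\,dt\le0$ with probability at least $1-2e^{-ny}$.

For $t>M$, use $D\le(1-F_n)+(1-F)$. For $t<-M$, use $D\le F_n+F$. Integrating these bounds gives $\int_{|t|>M}D\,dt\le\bar Y+\mathbb EY$. ∎

To prove Lemma 5, rescale so that $c=1$. Fix $y>0$, and set $M=1+y^{-1/2}$ and $z=e^{-M/2}$. The inequality $e^s\ge s^2$ for $s\ge0$ gives $z^2\le y/2$. Take $w(t)=1/4$ for $|t|\le1$ and $w(t)=e^{-|t|}$ otherwise. Then $w\ge v$ and

$$
\int_{-M}^M\sqrt{w(t)}\,dt=1+4e^{-1/2}-4z.
$$

By (C2), $\mathbb P(Y>s)\le2z^2e^{-s}$ for $s\ge0$, so $\mathbb EY^k\le2z^2k!$ for $k\ge1$. Hence, for $0<\theta<1$,

$$
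\log\mathbb Ee^{\theta(Y-\mathbb EY)}\le\mathbb Eh(\theta Y)\le\frac{2z^2\theta^2}{1-\theta}.
$$

Markov's inequality and (11), with $w=4z^2$ and $d=1$, show that $\bar Y\le\mathbb EY+2z\sqrt{2y}+y$ with probability at least $1-e^{-ny}$. Also $2\mathbb EY\le4z^2\le2z\sqrt{2y}$. When these bounds are inserted in Lemma 14, the terms in $z$ cancel. With probability at least $1-3e^{-ny}$, therefore,

$$
W\le(1+4e^{-1/2})\sqrt{2y}+\tfrac23\sqrt y+\tfrac53y\le\sqrt{32y}+2y,
$$

because $(1+4e^{-1/2})\sqrt2+\frac23<5.52<\sqrt{32}$.

Finally, let $y_0=x^2/(32+4x)$, so that $x=2y_0+\sqrt{4y_0^2+32y_0}\ge2y_0+\sqrt{32y_0}$. For $y=y_0+(\log3)/n$, we have $3e^{-ny}=e^{-ny_0}$ and

$$
\sqrt{32y}+2y\le x+\frac{\sqrt{32\log3}+2\log3}{\sqrt n}\le x+\frac9{\sqrt n}=u.\qquad∎
$$

#### 6.1.6 Proof of Lemma 6

We use the following inequality of Fuk and Nagaev (1971, Corollary 4). Suppose $\beta>2$ and $\mathbb E|Y|^\beta\le T$. Then the average $\bar Y$ of $n$ independent copies of $Y$ satisfies

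$$
\mathbb P(\bar Y-\mathbb EY>x)\le e^{-a_1nx^2}+a_2n(nx)^{-\beta}\qquad(x>0), \tag{12}
$$

where $a_1,a_2>0$ depend only on $\beta$ and $T$.

Take $w(t)=\min\{1,T|t|^{-\beta}\}$. Then $w\ge v$, and $J=\int_{\mathbb R}\sqrt w\,dt$ is finite. Let $S=T^{2/\beta}\ge\mathbb EX^2$, and choose $a>0$ with $J\sqrt{2a}+4Sa/3\le1/4$. Apply Lemma 14 with $M=2S/u$ and $y=au^2$. Since $Y\le X^2/(4M)$, we have $\mathbb EY\le u/8$. With probability at least $1-2e^{-anu^2}$, it follows that

$$
W\le u/4+\bar Y+\mathbb EY\le u/2+(\bar Y-\mathbb EY).
$$

As $0\le Y\le|X|$, we may apply (12) with $x=u/2$. This gives (7) without the indicator. For $u>1$, the exponential terms are at most a constant times $(nu^2)^{-\beta}\le n(nu)^{-\beta}$, so the indicator can be inserted after enlarging $c_4$. ∎

### 6.2 Proofs of the claims in Sections 4 and 5

**Theorems 7, 8 and 12.** Combine (8) with Lemmas 3, 4 and 6, respectively. For Theorem 7, note that $u_1\le1$ if and only if $\epsilon\le L$. ∎

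**Theorem 9.** In (a), both tail integrals in the definition of type (T2) vanish. Also $F_n|_\tau=F_n$ almost surely, because $\tau\ge\max\{B_1,B_2\}$. Thus (9) applies to $\rho_n$ with $\delta=0$. Translating $X$ leaves $W$ unchanged, so in bounding $W$ we may assume $|X|\le\sigma$. Then $v$ vanishes outside $[-\sigma,\sigma]$, and on that interval $v(t)\le1/4\le e^{-t^2/(2\sigma^2)}$. Lemma 4 now applies.

In (b), use $\mathbb P(|X|\ge t)\le Te^{-\gamma t^\beta}$ together with

$$
\int_a^\infty e^{-kt^\beta}dt\le\int_a^\infty(t/a)^{\beta-1}e^{-kt^\beta}dt=\frac{e^{-ka^\beta}}{k\beta a^{\beta-1}}\qquad(a,k>0).
$$

These show that $\delta$ bounds the sum of the two tail terms. Apply (9) and Lemma 3. ∎

**Theorem 11.** Integrating the bounds in (C2) shows that the stated $\delta$ bounds the sum of the two tail terms. Combine Lemma 5 with (8) or (9). ∎

## 7 Conclusions

The main concentration theorem of [PB] follows from the single inequality (10), which integrates a Bernoulli estimate with a weight matched to the tail. Varying $\lambda$ gives the bound for small deviations, and varying $r$ gives the bound for large ones. The same inequality gives the sub-Gaussian theorem with better constants, and one truncation extends the method to heavier tails. The argument depends on the integral formula for $W_1$ on the line. It does not address higher dimensions or the fluctuations of the distance about its mean.

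## References

G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57:33–45, 1962.

S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261(1259), 2019.

E. Boissard. Simple bounds for the convergence of empirical and occupation measures in 1-Wasserstein distance. *Electron. J. Probab.* 16:2296–2333, 2011.

F. Bolley, A. Guillin and C. Villani. Quantitative concentration inequalities for empirical measures on non-compact spaces. *Probab. Theory Related Fields* 137:541–593, 2007.

J. Dedecker and X. Fan. McDiarmid's martingale for a class of iterated random functions. arXiv:1402.4105, 2014.

J. Dedecker, A. Fischer and B. Michel. Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension. arXiv:2601.11133, 2026.

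N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162:707–738, 2015.

D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16:643–660, 1971.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. *Proc. ICML*, 2014. arXiv:1309.1007.

M. Larsson, J. Park and J. Wiesel. On concentration of the empirical measure for radial transport costs. arXiv:2305.18636, 2023.

J. Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli* 26:767–798, 2020.

Q. Liu and F. Watbled. Exponential inequalities for martingales and asymptotic properties of the free energy of directed polymers in a random environment. *Stochastic Process. Appl.* 119:3101–3132, 2009.

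[PB] Prashanth L. A. and S. P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. *J. Mach. Learn. Res.* 23, 2022. arXiv:1902.10709.
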